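# Dirichlet Process Knockoffs in High Dimensions: More Discoveries Need Fewer Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff filtering selects features with false discovery rate (FDR) control, but it needs a model for the feature distribution. Martens, Banerjee, Qi and Shi proposed a Gaussian Dirichlet process mixture (GDPM) for this purpose. Their guarantee is that the FDR is at most $q+\epsilon$ once the number $m$ of unlabeled observations is large enough, with the labeled sample size $n$ and the dimension $p$ held fixed. This paper gives an explicit bound for all $n$, $m$ and $p$, all outcome models and all knockoff statistics. The inflation of the FDR is governed by the total estimation error divided by the number $R$ of discoveries, so the total error may diverge. For a well-conditioned mixture of $K$ Gaussians, with $K$ unknown and no separation assumed, $m$ of order $nKp^2/R$ suffices up to a logarithm. With diagonal covariances, $nKp/R$ suffices. For three components and $n$ at most a small multiple of $p$, both rates are shown to be optimal up to logarithms among all selection procedures.

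## 1 INTRODUCTION

Genetic studies and health records often contain many candidate predictors of an outcome, measured on subjects from several unrecorded subpopulations. The analyst wants to report the predictive features while keeping the FDR (Benjamini and Hochberg, 1995) at a chosen level $q$.

Knockoff filtering does this by comparing each feature with a synthetic negative control. The Fixed-X procedure of Barber and Candès (2015) builds the controls within a linear model. The Model-X procedure of Candès et al. (2018) allows any outcome model but needs the feature distribution. Gimenez et al. (2019) showed how to sample knockoffs from a finite Gaussian mixture. Martens et al. (2021) used a Dirichlet process mixture (Lo, 1984) so that the number of components need not be specified. Their Theorem 1 gives approximate FDR control for a sufficiently large unlabeled sample, without saying how large it must be as $n$ and $p$ grow.

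Several other results address estimated feature distributions. Barber et al. (2020) cover every statistic and bound the FDR through the errors of the individual conditional distributions. Zhang (2026) gives related bounds, including one in terms of the total divergence of the null signs from fair coins. These bounds approach $q$ only when the errors, accumulated over all labeled observations, are small. Fan, Gao and Lv (2023) and Fan, Gao, Lv and Xu (2025) tolerate larger errors for particular statistics. Huang and Janson (2020) remove the estimation error by conditioning on a sufficient statistic, but a mixture with unobserved labels has no useful one.

We prove that, for every statistic, the total error only has to be small relative to the number of discoveries. Combining this with a dimension-explicit bound on the predictive error of the GDPM reduces the required unlabeled sample by a factor proportional to that number. For example, suppose that the components have diagonal covariances and that $n$, $p$ and $R$ are of the same order. Then $m$ of order $n\log n$ is enough, whereas detecting a bounded number of weak signals requires order $n^2/\log n$ by any method.

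Section 2 describes the generator. Section 3 states the FDR guarantee, and Section 4 shows that its sample size is nearly optimal. Section 5 discusses limitations. All proofs are in the appendix.

## 2 GDPM KNOCKOFFS FROM ONE POSTERIOR DRAW

This section specifies the prior and two ways of generating knockoffs from it. We observe i.i.d. pairs $(\mathbf X_i,Y_i)$, $1\le i\le n$, and independent unlabeled vectors $\mathbf U_1,\dots,\mathbf U_m$. All feature vectors have the same unknown density $f$ on $\mathbb R^p$.

### 2.1 Model and Prior Specification

Write $\mathrm{No}(\boldsymbol\mu,\boldsymbol\Sigma)$ for the Gaussian law with covariance $\boldsymbol\Sigma$, and fix $\sigma\ge0$. For $\theta=(\boldsymbol\mu,\boldsymbol\Omega)$, let $\phi_\theta$ be the density of $\mathrm{No}(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma=\boldsymbol\Omega^{-1}+\sigma^2\mathbf I$. The working model is

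$$
\mathbf X_i\mid\theta_i\sim\phi_{\theta_i},\qquad \theta_i\mid G\sim G,\qquad G\sim \mathrm{DP}(G_0,\alpha),\qquad \alpha\sim\mathrm{Ga}(1,1).
$$

The features are divided into blocks of equal size $b$. Under $G_0$, the matrix $\boldsymbol\Omega$ is block diagonal and the blocks are independent. Within a block, $\boldsymbol\Omega$ is Wishart with $\nu\ge b+1$ degrees of freedom and mean $\mathbf I$, and $\boldsymbol\mu\mid\boldsymbol\Omega\sim\mathrm{No}(\mathbf 0,(\kappa\boldsymbol\Omega)^{-1})$. The hyperparameters are fixed in advance.

Taking $b=p$ and $\sigma=0$ gives the Normal–Wishart GDPM used by Martens et al. Taking $b=1$ gives diagonal covariances. We do not assume that the model is correct.

### 2.2 Knockoff Generation

The *pooled generator* applies the latent variable construction of Gimenez et al. (2019) to one posterior draw.

**Algorithm 1: Pooled GDPM knockoffs**

1. Draw $t$ uniformly from $\{\lceil m/2\rceil,\dots,m\}$.
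2. Fit the model to $\mathbf U_1,\dots,\mathbf U_t,\mathbf X_1,\dots,\mathbf X_n$. Take one joint posterior draw of the parameters $\theta_1,\dots,\theta_n$ of the labeled rows.
3. For each $i$, choose a diagonal matrix $\mathbf S_i$, as a function of $\theta_i$, with $\mathbf 0\preceq\mathbf S_i\preceq2\boldsymbol\Sigma_i$.
4. Independently for each $i$, draw
$$
\widetilde{\mathbf X}_i\sim\mathrm{No}\big(\mathbf X_i-\mathbf S_i\boldsymbol\Sigma_i^{-1}(\mathbf X_i-\boldsymbol\mu_i),\ 2\mathbf S_i-\mathbf S_i\boldsymbol\Sigma_i^{-1}\mathbf S_i\big).
$$

Step 4 is the Gaussian rule of Candès et al. (2018). If $\mathbf X_i\sim\phi_{\theta_i}$, then $\mathbf X_i$ and $\widetilde{\mathbf X}_i$ are jointly Gaussian with the same marginal law and cross-covariance $\boldsymbol\Sigma_i-\mathbf S_i$. They are therefore *pairwise exchangeable*: swapping any set of features with their knockoffs preserves the joint law.

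The *external generator* corresponds to the setting of the theorem of Martens et al. It draws $t$ as above and forms the posterior predictive density from $\mathbf U_1,\dots,\mathbf U_t$ alone. Each labeled row is then passed independently through any sampler that is pairwise exchangeable for that density.

Exchangeability of the sampler is a real restriction. Drawing each knockoff coordinate independently from its full conditional, as in Algorithm 1 of Martens et al., does not satisfy it in general (see also Blain et al., 2024). For two standard normal features with correlation $\rho$, that rule gives knockoffs with correlation $\rho^3$. We read their theorem as concerning an exchangeable sampler, which its proof requires.

## 3 ROBUSTNESS OF GDPM KNOCKOFFS IN HIGH DIMENSIONS

Let $H_0$ be a set of null features, meaning that the conditional law of $Y$ given $\mathbf X$ has a version that does not involve these coordinates. When $f>0$, one may take all $j$ with $Y\perp X_j\mid X_{-j}$.

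Let $\mathbf W=(W_1,\dots,W_p)$ be any knockoff statistics, so that swapping column $j$ with its knockoff changes the sign of $W_j$ and nothing else. For $q\in(0,1)$, the knockoff+ filter selects $\widehat S=\{j:W_j\ge\tau\}$, where

$$
\tau=\min\left\{x\in\{|W_j|:W_j\ne0\}:\ \frac{1+|\{j:W_j\le-x\}|}{|\{j:W_j\ge x\}|\vee1}\le q\right\}
$$

and $\min\emptyset=\infty$. The knockoff filter omits the 1 in the numerator.

The existing guarantee rests on the following result. Let $f_j$ and $\hat f_j$ be the true and estimated conditional densities of feature $j$ given the others, and put

$$
\widehat{KL}_j=\sum_{i=1}^n\log\frac{f_j(X_{ij}\mid\mathbf X_{i,-j})\,\hat f_j(\widetilde X_{ij}\mid\mathbf X_{i,-j})}{\hat f_j(X_{ij}\mid\mathbf X_{i,-j})\,f_j(\widetilde X_{ij}\mid\mathbf X_{i,-j})}.
$$

**Barber et al. (2020)'s Theorem.** *If the estimates are independent of the labeled data and the sampler is pairwise exchangeable for them, then knockoff+ satisfies*

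$$
FDR\le\inf_{\epsilon\ge0}\Big\{qe^\epsilon+P\big(\max_{j\in H_0}\widehat{KL}_j>\epsilon\big)\Big\}.
$$

Martens et al. combine this with the $L_1$ consistency theorem of Wu and Ghosal (2010). They conclude that, for fixed $n$ and $p$, there is an $M_\epsilon$ such that $FDR\le q+\epsilon$ for $m\ge M_\epsilon$, and likewise for the modified FDR.

To bring in the number of discoveries, put $V=|\widehat S\cap H_0|$. For real $R\ge1$, define

$$
FDR_R=E\left(\frac{V}{|\widehat S|\vee R}\right),\qquad mFDR_R=E\left(\frac{V}{(|\widehat S|+q^{-1})\vee R}\right),\qquad r=\max(1,\lfloor qR\rfloor).
$$

Note that $r\ge qR/2$. At $R=1$ these are the ordinary and modified FDR. For larger $R$, a bound on $FDR_R$ controls the ordinary FDR in two ways:

- The rule that reports $\widehat S$ only when $|\widehat S|\ge R$ has FDR at most $FDR_R$.
- The unaltered filter has $FDR\le FDR_R+P(0<|\widehat S|<R)$.

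Our first result applies to any generator. Throughout, $KL$ denotes Kullback–Leibler divergence.

**Proposition 1.** *Let $P$ be the law of $\mathbf W$. Suppose that $KL(P\|Q)\le D$ for some law $Q$ that is invariant under sign changes of the coordinates in $H_0$. Then, for every $R\ge1$, knockoff+ satisfies*

$$
FDR_R\le q\Big(1+2\sqrt{D/r}+2D/r\Big).
$$

*The knockoff filter satisfies the same bound for $mFDR_R$.*

By comparison, Pinsker's inequality gives $q+\sqrt{D/2}$ (cf. Zhang, 2026, Proposition 8), which is uninformative for $D\ge2$.

Proposition 1 can also apply when every $\widehat{KL}_j$ is large. Let $\hat f$ be standard normal and $f=\hat f\cdot(1+a\prod_j\operatorname{sign}x_j)$, with $0<a\le1/2$. The joint density and each conditional density then have divergence of order $a^2$. If $1\ll na^2\ll qR$, each $\widehat{KL}_j$ diverges in probability, yet $FDR_R\le q(1+o(1))$.

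We now turn to the GDPM. Let $\pi_N$ be the marginal density of $N$ vectors under the working model, and let

$$
\Delta_N=KL(f^{\otimes N}\|\pi_N).
$$

For a component $\theta=(\boldsymbol\mu,\boldsymbol\Omega)$ with block diagonal $\boldsymbol\Omega$, define

$$
\begin{aligned}
L_N(\theta)={}&\frac{p(b+2)}2+\frac{p(b+1)}2\log\Big(1+\frac N\nu\Big)+\frac p2\log\Big(1+\frac N\kappa\Big)\\
&+\frac\kappa2\boldsymbol\mu^\top\boldsymbol\Omega\boldsymbol\mu+\frac\nu2\big(\operatorname{tr}\boldsymbol\Omega-p-\log\det\boldsymbol\Omega\big).
\end{aligned}
$$

**Theorem 1.** *Let $N=m+n$ for the pooled generator and $N=m+1$ for the external generator. The following hold for all $n,p\ge1$, $m\ge0$ and $R\ge1$, every density $f$, every outcome model and every knockoff statistic.*

*(a) The knockoff+ filter satisfies*

$$
FDR_R\le q\big(1+2\sqrt\delta+2\delta\big),\qquad \delta=\frac{3n\Delta_N}{rN},
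$$

*and the knockoff filter satisfies the same bound for $mFDR_R$. This part holds for any prior on $G$.*

*(b) Under the prior of Section 2.1, every finite mixture $g=\sum_{k=1}^Kw_k\phi_{\theta_k}$ with block diagonal components gives*

$$
\Delta_N\le N\,KL(f\|g)+2+K\log(2KN)+\sum_{k=1}^KL_N(\theta_k).
$$

The generator uses neither $R$ nor $K$, so these bounds hold simultaneously. We note three consequences.

**Fixed dimension.** Suppose the prior $\Pi$ gives positive mass to $\{g:KL(f\|g)<\epsilon\}$ for every $\epsilon>0$. Jensen's inequality gives

$$
\Delta_N\le N\epsilon-\log\Pi\{g:KL(f\|g)<\epsilon\},
$$

so $\Delta_N/N\to0$ (Barron, 1998). Taking $R=1$ recovers the conclusion of Martens et al. for both generators. Wu and Ghosal obtain consistency from this support property together with entropy conditions. The entropy conditions are not needed here.

**Growing dimension.** Take $\nu=2b$ and $\kappa=1$. Suppose that $f$ is a mixture as in part (b), with $K\le N$, $\|\boldsymbol\mu_k\|^2\le\Lambda p$, and the eigenvalues of each $\boldsymbol\Omega_k$ in $[1/\Lambda,\Lambda]$. Then $\Delta_N$ is at most a multiple of $Kpb\log(eN)$. Hence, for $0<\epsilon\le1$ and a constant $C_\Lambda$ depending only on $\Lambda$,

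$$
\frac{N}{\log(eN)}\ge C_\Lambda\frac{nKpb}{qR\,\epsilon^2}\quad\Longrightarrow\quad FDR_R\le(1+\epsilon)q. \tag{1}
$$

The components may overlap arbitrarily, and their weights may be arbitrarily small.

**Misspecification.** After enlarging $C_\Lambda$, implication (1) still holds if $f$ only satisfies $KL(f\|g)\le\epsilon^2qR/(C_\Lambda n)$ for such a mixture $g$. When $R$ is proportional to $n$, a small constant error per observation is therefore harmless.

## 4 OPTIMALITY OF THE UNLABELED SAMPLE SIZE

In this section we compare the GDPM with all other selection rules, including those that use no knockoffs. Since reporting nothing controls the FDR, the comparison must involve power.

Let $b\in\{1,p\}$. Let $\mathcal M_b$ consist of the Gaussian mixtures with at most three components, means of norm at most 2, and covariance eigenvalues in $[3/4,5/4]$. When $b=1$, the covariances must be diagonal.

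Fix an integer $1\le R\le p/2$ and an effect size $0<\beta\le1/4$. Put $J=\{1,\dots,R\}$ and $\mathbf u=R^{-1/2}\mathbf 1_J$. In the *benchmark model*, $Y\in\{-1,1\}$ and

$$
\mathbf X\sim\tfrac12\mathrm{No}(\mathbf u,\mathbf I)+\tfrac12\mathrm{No}(-\mathbf u,\mathbf I),\qquad E(Y\mid\mathbf X)=h(\mathbf u^\top\mathbf X),\qquad h(x)=-e^{-1/2}+\frac{\beta}{1+e^{-2x}}.
$$

The non-null features are exactly those in $J$. The *power* of a rule is $E|\widehat S\cap J|/R$ under this model.

**Theorem 2.** *For $q,\eta\in(0,1)$ there are constants $c=c(\eta)>0$ and $C=C(q,\eta)$ with the following properties.*

*(a) Suppose that $n\le cp$ and $m\beta^2\le c\,pb$. If a selection rule has $FDR_R\le q'$ for all $f\in\mathcal M_b$ and all outcome models, then its power is at most $2q'+\eta$. In particular, this applies to every rule with ordinary FDR at most $q'$.*

*(b) Suppose that*

$$
R\ge2/q,\qquad n\beta^2\ge CR\log(ep/R),\qquad \frac{N}{\log(eN)}\ge C\,\frac{npb}{R}.
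$$

*Run Algorithm 1 with $\sigma^2=1/2$, $\kappa=1$, $\nu=2b$ and $\mathbf S_i=\mathbf I/2$. Apply knockoff+ to*

$$
W_j=n^{-1/2}\sum_iY_i(X_{ij}-\widetilde X_{ij}),
$$

*and report $\widehat S$ if $|\widehat S|\ge R/2$. This rule has ordinary FDR at most $(1+\eta)q$ for all $f\in\mathcal M_b$ and all real-valued outcome models. Its power is at least $1-\eta$.*

To compare the two parts, take $q<1/2$, $\eta$ small and $16CR\log(ep/R)\le n\le cp$. Set $\beta^2=CR\log(ep/R)/n$. Up to constants, the unlabeled sample size needed for both FDR control and high power lies between

$$
\frac{npb}{R\log(ep/R)}\qquad\text{and}\qquad\frac{npb}{R}\log\frac{npb}{R}.
$$

The rate is thus $np/R$ for diagonal covariances and $np^2/R$ for unrestricted covariances, up to logarithms. The GDPM attains both.

## 5 DISCUSSION

We have replaced a limiting guarantee for GDPM knockoffs with a finite-sample bound. Its dependence on the labeled sample size, the dimension and the number of discoveries is nearly optimal in the range covered by Theorem 2.

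The results assume an exact posterior draw. If an MCMC or variational sampler has expected total variation error $\gamma$, the FDR bounds increase by at most $\gamma$. We do not bound mixing times.

The random choice of $t$ only serves to avoid exceptional sample sizes. By the proof and Markov's inequality, Theorem 1(a) holds with $\delta/\gamma$ in place of $\delta$ for all but a fraction $\gamma$ of the fixed values of $t$ in its range.

The logarithmic gap and the optimal dependence on $K$ are not settled here. Theorem 2 is also a worst-case statement. Well-separated clusters may need far fewer observations, and the bound of Barber et al. can be better than ours when every conditional density is estimated accurately.

## 6 APPENDIX

This appendix proves Proposition 1 and both theorems. We use the Donsker–Varadhan inequality: for bounded measurable $\psi$,

$$
E_P\psi\le KL(P\|Q)+\log E_Qe^{\psi}. \tag{2}
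$$

Taking $\psi=\mathbf 1_A\log(1/Q(A))$ gives

$$
P(A)\log(1/Q(A))\le KL(P\|Q)+\log2. \tag{3}
$$

### 6.1 Proof of Proposition 1

Janson and Su (2016) compare the false discoveries with a negative binomial variable when selection stops at a fixed number of negative signs. We obtain a comparison at the adaptive threshold by using the exchangeability behind the argument of Barber and Candès (2015). For other exponential bounds under exact knockoffs, see Katsevich and Ramdas (2020).

Let $F$ be the ratio whose expectation is $FDR_R$, or $mFDR_R$ for the knockoff filter. Let $V^-$ count the nulls with $W_j\le-\tau$. When $V>0$, the definition of the threshold makes the denominator of $F$ at least $(1+V^-)/q$. It is also at least $R$. Hence

$$
F\le\frac{qV}{\max(r,1+V^-)}. \tag{4}
$$

Work under $Q$, and condition on all $|W_j|$ and on the non-null $W_j$. List the nonzero null statistics by decreasing magnitude, breaking ties by index. Their signs are independent fair coins. Extend them to an infinite sequence of fair coins, and let $B_r$ count the plus signs before the $r$th minus sign. Then

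$$
E_Qe^{sB_r}=(2-e^s)^{-r},\qquad 0<s<\log2.
$$

Let $\ell=V+V^-$ be the number of nulls with $|W_j|\ge\tau$. We claim that $\{\ell=l\}$ is invariant under permutations of the first $l$ signs. This is trivial for $l=0$. Otherwise, the first $l$ nulls all have magnitude at least $\tau$. Permuting their signs changes neither count in the threshold rule at any $x\le\tau$, so it leaves $\tau$ unchanged.

Given $(\ell,V)$, the first $\ell$ signs are therefore in uniformly random order. The $V^-$ minus signs divide them into $V^-+1$ gaps, each containing $V/(V^-+1)$ plus signs on average. The variable $B_r$ is at least the number of plus signs in the first $\min(r,V^-+1)$ gaps. By (4),

$$
E_Q(B_r\mid\ell,V)\ge\frac{rV}{\max(r,1+V^-)}\ge\frac{rF}{q}.
$$

Jensen's inequality now gives $E_Qe^{srF/q}\le(2-e^s)^{-r}$, and this remains true after removing the initial conditioning.

Put $x=E_PF/q$. There is nothing to prove if $x\le1$. Otherwise, apply (2) with $\psi=srF/q$ and $e^s=2x/(1+x)$ to obtain

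$$
I(x):=x\log\frac{2x}{1+x}+\log\frac2{1+x}\le\frac Dr.
$$

We have $I(1)=0$ and $I'(x)=\log\frac{2x}{1+x}\ge\frac{x-1}{2x}$. Integrating gives $x-1-\log x\le2D/r$.

Let $y=2\sqrt{D/r}$. The function $x-1-\log x$ is strictly increasing for $x\ge1$. At $1+y+y^2/2$ it is at least $y^2/2=2D/r$, because $\log(1+y+y^2/2)\le y$. Hence $x\le1+y+y^2/2$, as required. ∎

### 6.2 Proof of Theorem 1(a)

We may assume that $\Delta_N<\infty$. Let $P$ be the law of the whole experiment, including $t$ and any sampled parameters. Define $Q$ by changing only the conditional law of the labeled features given $(t,\mathbf U)$. The generator and the law of the outcomes given the features stay the same.

For the pooled generator, give $\mathbf X_{1:n}$ the conditional density

$$
\pi_{t+n}(\mathbf U_{1:t},\cdot)/\pi_t(\mathbf U_{1:t}).
$$

Then $(\theta_{1:n},\mathbf X_{1:n})$ follows the working model conditional on $\mathbf U_{1:t}$. In particular, given $(t,\mathbf U,\theta_{1:n})$, the rows are independent with densities $\phi_{\theta_i}$. For the external generator, let the rows be i.i.d. from the predictive density.

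In both cases the features and knockoffs are pairwise exchangeable under $Q$. Swapping null columns does not change the conditional law of the outcomes. The law of $\mathbf W$ under $Q$ is thus invariant under null sign changes.

We bound $KL(P\|Q)$ by averaging over sample sizes, as in Barron (1998) and Yang and Barron (1999). Put $\Delta_0=0$. By the chain rule, each increment $\Delta_{s+1}-\Delta_s$ is an expected predictive divergence, so it is nonnegative. Let $m'=\lfloor m/2\rfloor+1$ be the number of possible values of $t$.

For the pooled generator,

$$
KL(P\|Q)=\frac1{m'}\sum_t(\Delta_{t+n}-\Delta_t)\le\frac{\min(n,m')}{m'}\,\Delta_{m+n},
$$

because each increment occurs in at most $\min(n,m')$ terms. For the external generator,

$$
KL(P\|Q)=\frac n{m'}\sum_t(\Delta_{t+1}-\Delta_t)\le\frac{n}{m'}\,\Delta_{m+1}.
$$

Since $m+n\le3\max(n,m')$ and $m+1\le2m'$, both cases give

$$
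KL(P\|Q)\le3n\Delta_N/N. \tag{5}
$$

Passing to the law of $\mathbf W$ cannot increase the divergence, so Proposition 1 applies. ∎

### 6.3 Proof of Theorem 1(b)

It is enough to prove that, for all $\mathbf x_1,\dots,\mathbf x_N$,

$$
\pi_N(\mathbf x_{1:N})\ge e^{-2}(2KN)^{-K}e^{-\sum_kL_N(\theta_k)}\prod_{i=1}^Ng(\mathbf x_i). \tag{6}
$$

Convolving each argument with $\mathrm{No}(\mathbf 0,\sigma^2\mathbf I)$ preserves this inequality, so we may take $\sigma=0$.

**One cluster.** We first show that, for any set $A$ of at most $N$ indices,

$$
\int\prod_{i\in A}\phi_{\theta'}(\mathbf x_i)\,dG_0(\theta')\ge e^{-L_N(\theta)}\prod_{i\in A}\phi_\theta(\mathbf x_i). \tag{7}
$$

Both sides factor over blocks, so assume that $p=b$. Let $\mathcal W_s$ be the Wishart law with $s$ degrees of freedom and mean $\boldsymbol\Omega$, and put $\nu'=\nu+N$. Let $G_1$ be the law under which

$$
\boldsymbol\Omega'\sim\mathcal W_{\nu'},\qquad \boldsymbol\mu'\mid\boldsymbol\Omega'\sim\mathrm{No}\big(\boldsymbol\mu,((\kappa+N)\boldsymbol\Omega')^{-1}\big).
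$$

Under $G_1$, for every $\mathbf x$,

$$
E(\mathbf x-\boldsymbol\mu')^\top\boldsymbol\Omega'(\mathbf x-\boldsymbol\mu')=(\mathbf x-\boldsymbol\mu)^\top\boldsymbol\Omega(\mathbf x-\boldsymbol\mu)+\frac b{\kappa+N}.
$$

Bartlett's decomposition and the bound $E\log\chi^2_a\ge-\log E(1/\chi_a^2)=\log(a-2)$ give

$$
E\log\frac{\det\boldsymbol\Omega'}{\det\boldsymbol\Omega}=\sum_{j=0}^{b-1}E\log\frac{\chi^2_{\nu'-j}}{\nu'}\ge b\log\Big(1-\frac{b+1}{\nu'}\Big)\ge-\frac{b(b+1)}N.
$$

Thus $E\log\phi_{\theta'}(\mathbf x)\ge\log\phi_\theta(\mathbf x)-b(b+2)/(2N)$. By Jensen's inequality, (7) holds with $L_N(\theta)$ replaced by $b(b+2)/2+KL(G_1\|G_0)$.

The conditional Gaussian part of this divergence is at most

$$
\frac b2\log(1+N/\kappa)+\frac\kappa2\boldsymbol\mu^\top\boldsymbol\Omega\boldsymbol\mu.
$$

The log density ratio of $\mathcal W_\nu$ to the prior Wishart law is affine in $\boldsymbol\Omega'$. The Wishart part therefore equals

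$$
KL(\mathcal W_{\nu'}\|\mathcal W_\nu)+\frac\nu2(\operatorname{tr}\boldsymbol\Omega-b-\log\det\boldsymbol\Omega).
$$

The laws $\mathcal W_s$ form an exponential family in $s$. Up to an affine term, its log normalizer is

$$
\Psi(s)=\sum_{j=0}^{b-1}\log\Gamma\Big(\frac{s-j}2\Big)-\frac{sb}2\log\frac s2.
$$

For $y>1$ we have $(\log\Gamma)''(y)=\sum_{i\ge0}(y+i)^{-2}\le1/(y-1)$. Hence, for $s>b+1$,

$$
\Psi''(s)\le\frac{b}{2(s-b-1)}-\frac b{2s}=\frac{b(b+1)}{2s(s-b-1)}.
$$

Because $\nu\ge b+1$,

$$
KL(\mathcal W_{\nu'}\|\mathcal W_\nu)=\int_\nu^{\nu'}(s-\nu)\Psi''(s)\,ds\le\frac{b(b+1)}2\log(1+N/\nu).
$$

Adding the terms proves (7).

**Summing over partitions.** Consider a label vector $\mathbf z\in\{1,\dots,K\}^N$ with counts $N_k$, of which $K'$ are nonzero. Given $\alpha\in[1/2,1]$, the Dirichlet process assigns its partition the probability

$$
\frac{\alpha^{K'}\prod_{N_k>0}(N_k-1)!}{\alpha(\alpha+1)\cdots(\alpha+N-1)}\ge(2N)^{-K}\frac{\prod_kN_k!}{N!}\ge(2N)^{-K}\prod_iw_{z_i}.
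$$

The last step holds because a multinomial probability is at most 1. The event $\alpha\in[1/2,1]$ has prior probability greater than $e^{-2}$, and each partition arises from at most $K^K$ label vectors. Apply (7) to each occupied cluster, use $L_N\ge0$ for the others, and sum over $\mathbf z$. This gives (6). ∎

### 6.4 Proof of Theorem 2(a)

We construct models in which all of $J$ is null but which are hard to distinguish from the benchmark. Hiding a confounder in this way follows Shah and Peters (2020). We use the second moment method (Ingster and Suslina, 2003) with a hidden direction, as in Diakonikolas et al. (2017).

**Reduction.** Suppose that some average of models with $f\in\mathcal M_b$ and $J\subseteq H_0$ gives a data law within total variation $\eta$ of the benchmark. For every selected set,

$$
\frac{|\widehat S\cap J|}R\le\frac{|\widehat S\cap J|}{|\widehat S|\vee R}+\frac{|\widehat S\setminus J|}{|\widehat S|\vee R}.
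$$

Under the benchmark, the two terms have expectations at most $q'+\eta$ and $q'$. It remains to construct the average.

Choose $a\in(0,1]$ with $\beta=e^{-1/2}(1-\cos a)$. Then $a^2\le4\beta$. Write $\mathbf X=(\mathbf X_J,\mathbf Z)$. In every model below, each row has a fair label $\omega\in\{-1,1\}$. Given $\omega$, the vector $\mathbf X_J$ is $\mathrm{No}(\omega\mathbf u_J,\mathbf I)$ and is independent of $(\mathbf Z,Y)$.

The benchmark is obtained by taking $\mathbf Z$ standard normal and independent of $(\omega,Y)$, with

$$
E(Y\mid\omega=-1)=-e^{-1/2},\qquad E(Y\mid\omega=1)=-e^{-1/2}\cos a. \tag{8}
$$

We reveal the labels, which can only increase total variation.

**Diagonal covariances.** Put $k=p-R$, and let $\mathbf v$ be uniform on $\{\pm k^{-1/2}\}^k$. If $\omega=-1$, let $\mathbf Z$ be standard normal. If $\omega=1$, let it be an equal mixture of $\mathrm{No}(\pm a\mathbf v,\mathbf I)$. Generate $Y\in\{-1,1\}$ from the features, with

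$$
E(Y\mid\mathbf X)=-\cos(\mathbf v^\top\mathbf Z).
$$

The feature law belongs to $\mathcal M_1$, all of $J$ is null, and (8) holds.

Put $\lambda_{-1}=1$ and $\lambda_1(x)=e^{-a^2/2}\cosh(ax)$. Relative to the benchmark, an unlabeled row has likelihood ratio $\lambda_\omega(\mathbf v^\top\mathbf Z)$. A labeled row has ratio $l_{\omega,Y}(\mathbf v^\top\mathbf Z)$, where

$$
l_{\omega,y}(x)=\lambda_\omega(x)\frac{1-y\cos x}{2P(Y=y\mid\omega)}.
$$

This function is even and has standard normal mean 1. Since $P(Y=y\mid\omega)\ge(1-e^{-1/2})/2$, its second moment is at most $4\cosh(1)/(1-e^{-1/2})^2<41$.

For two unit vectors with $\rho=\mathbf v^\top\mathbf v'$, expansion in orthonormal Hermite polynomials gives

$$
E\big[l_{\omega,y}(\mathbf v^\top\mathbf Z)\,l_{\omega,y}(\mathbf v'^\top\mathbf Z)\big]=1+\sum_{j\ge2\text{ even}}c_j^2\rho^j\le1+41\rho^2. \tag{9}
$$

Here the $c_j$ are the Hermite coefficients, and the expectation is under the benchmark. The corresponding inner product for an unlabeled row is at most $\cosh(a^2\rho)\le e^{a^4\rho^2/2}$.

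Let $\chi^2$ be the chi-square divergence of the averaged data law from the benchmark. For independent $\mathbf v,\mathbf v'$, the variable $\sqrt k\rho$ is sub-Gaussian with variance proxy 1. Thus, for small $c$,

$$
1+\chi^2\le Ee^{(41n+ma^4/2)\rho^2}\le\Big(1-\frac{82n+ma^4}k\Big)^{-1/2}.
$$

Since $k\ge p/2$, $n\le cp$ and $ma^4\le16cp$, the right side tends to 1 as $c\to0$. Total variation is at most $\frac12\sqrt{\chi^2}$, which settles the case $b=1$.

**Unrestricted covariances.** Put $k=\lfloor(p-R)/2\rfloor$. Since $p\ge1/c$, a small $c$ ensures that $k\ge\max(16,p/5)$. Write $\mathbf Z=(\mathbf Z_1,\mathbf Z_2)\in\mathbb R^k\times\mathbb R^k$, leaving any extra coordinate as independent standard normal noise. Let $\zeta=a/\sqrt k\le1/4$, and let $\mathbf O$ be Haar distributed on $SO(k)$.

If $\omega=-1$, let $\mathbf Z$ be standard normal. If $\omega=1$, let it be an equal mixture of $\mathrm{No}(\mathbf 0,\mathbf I\pm\mathbf A)$, where

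$$
\mathbf A=\zeta\begin{pmatrix}\mathbf 0&\mathbf O^\top\\ \mathbf O&\mathbf 0\end{pmatrix}.
$$

Put $\mathbf v=\mathbf O\mathbf Z_1/\|\mathbf Z_1\|$, and generate $Y$ with $E(Y\mid\mathbf X)=-\cos(\mathbf v^\top\mathbf Z_2)$. The feature law belongs to $\mathcal M_p$, and all of $J$ is null. For an independent copy $\mathbf O'$, define

$$
\mathbf H=\mathbf O^\top\mathbf O',\qquad \Xi=2+|\operatorname{tr}(\mathbf H^2)|+(\operatorname{tr}\mathbf H)^2.
$$

*Unlabeled rows.* By Gaussian integration, the likelihood ratios of $\mathrm{No}(\mathbf 0,\mathbf I+\mathbf A)$ and $\mathrm{No}(\mathbf 0,\mathbf I+\mathbf A')$ to the standard normal have inner product

$$
\det(\mathbf I-\mathbf A\mathbf A')^{-1/2}=\det(\mathbf I-\zeta^2\mathbf H)^{-1}.
$$

Let $s_0$ and $s_1$ be the even and odd parts of the series $\sum_{j\ge1}\zeta^{2j}\operatorname{tr}(\mathbf H^j)/j$. Averaging over the mixture signs gives the inner product $e^{s_0}\cosh s_1\le e^{s_0+s_1^2/2}$. Since $|\operatorname{tr}(\mathbf H^j)|\le k$ and $k\zeta^2\le1$,

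$$
|s_0|\le\zeta^4\big(|\operatorname{tr}(\mathbf H^2)|+1\big),\qquad |s_1|\le\zeta^2\big(|\operatorname{tr}\mathbf H|+1\big).
$$

The inner product for an unlabeled row is therefore at most $e^{a^4\Xi/k^2}$.

*Labeled rows.* In the two components with $\omega=1$, the law of $\mathbf Z_2$ given $\mathbf Z_1$ is $\mathrm{No}(\pm\zeta\mathbf O\mathbf Z_1,(1-\zeta^2)\mathbf I)$. In the labeled rows only, replace it by $\mathrm{No}(\pm a\mathbf v,\mathbf I)$. Using $E(\|\mathbf Z_1\|-\sqrt k)^2\le2$, the divergence per row is at most

$$
\frac{\zeta^2}2E(\|\mathbf Z_1\|-\sqrt k)^2+\frac k2\big(-\zeta^2-\log(1-\zeta^2)\big)\le\zeta^2+\frac{k\zeta^4}2\le\frac2k.
$$

By Pinsker's inequality, this replacement costs at most $\sqrt{n/k}$ in total variation.

Given $\mathbf Z_1$, a modified row has exactly the form treated in (9), with $\rho=\mathbf w^\top\mathbf H\mathbf w$ and $\mathbf w=\mathbf Z_1/\|\mathbf Z_1\|$. Since $\mathbf w$ is uniform on the sphere,

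$$
E(\rho^2\mid\mathbf H)=\frac{(\operatorname{tr}\mathbf H)^2+\operatorname{tr}(\mathbf H^2)+k}{k(k+2)}\le\frac\Xi k.
$$

*Combining the rows.* The modified average satisfies

$$
1+\chi^2\le E\exp\big\{(41n/k+ma^4/k^2)\,\Xi\big\}. \tag{10}
$$

We use concentration on $SO(k)$ (Meckes, 2019, Theorem 5.17). For $k\ge3$, a function that is $L$-Lipschitz in Frobenius norm is sub-Gaussian about its Haar mean, with variance proxy at most an absolute constant times $L^2/k$.

The matrix $\mathbf H$ is Haar distributed. The functions $\operatorname{tr}\mathbf H$ and $\operatorname{tr}(\mathbf H^2)$ have means 0 and 1, and Lipschitz constants $\sqrt k$ and $2\sqrt k$. Hence $\sup_kEe^{c_0\Xi}<\infty$ for some absolute $c_0>0$.

The coefficient of $\Xi$ in (10) is at most an absolute multiple of $c$. By Jensen's inequality, $\chi^2\to0$ uniformly as $c\to0$. The same is true of $\sqrt{n/k}$, which completes the construction. ∎

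### 6.5 Proof of Theorem 2(b)

**FDR control.** Every $f\in\mathcal M_b$ is a mixture of the working model with $\boldsymbol\Omega_k=(\boldsymbol\Sigma_k-\mathbf I/2)^{-1}$, whose eigenvalues lie in $[4/3,4]$. By (5) and Theorem 1(b),

$$
KL(P\|Q)\le C_0R/C
$$

for an absolute constant $C_0$. Apply Proposition 1 at $R/2$, where $r\ge qR/4$. For large $C$, this gives the stated FDR bound and also $KL(P\|Q)\le R$.

**Power.** Now let $P$ be the benchmark experiment and $Q$ its counterpart from Section 6.2. Put $\gamma=\min(q,\eta)/4$, and define two events:

- $\mathcal F$: the filter selects fewer than $(1-\gamma)R$ members of $J$.
- $\mathcal E$: at least $n/2$ labeled rows have $|\mathbf u^\top\mathbf X_i|\le3$.

Under $P$, each row meets the second condition with probability greater than $3/4$. Hoeffding's inequality gives $P(\mathcal E^c)\le e^{-n/8}$. We will bound $Q(\mathcal E\cap\mathcal F)$ and transfer the bound using (3).

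Work under $Q$ given $(t,\mathbf U,\theta_{1:n})$, so that the rows are independent. If $\sum_iQ(|\mathbf u^\top\mathbf X_i|\le3)<n/4$, then $\mathcal E$ has conditional probability at most $e^{-n/8}$. Assume from now on that this sum is at least $n/4$.

The vector $\boldsymbol\xi_i=\mathbf X_i-\widetilde{\mathbf X}_i$ is standard normal, and $\operatorname{Cov}(\mathbf X_i,\boldsymbol\xi_i)=\mathbf I/2$. Its component orthogonal to $\mathbf u$ is therefore independent of $(Y_i,\mathbf u^\top\boldsymbol\xi_i)$. Put $T=\mathbf u^\top\mathbf W$. Since $Y_i^2=1$, adding one independent normal coordinate along $\mathbf u$ lets us write

$$
\mathbf W=\boldsymbol\Gamma+(T-\mathbf u^\top\boldsymbol\Gamma)\mathbf u,\qquad\boldsymbol\Gamma\sim\mathrm{No}(\mathbf 0,\mathbf I). \tag{11}
$$

We have $h'(x)=\beta/(2\cosh^2x)$. Gaussian integration by parts gives

$$
ET=\frac1{2\sqrt n}\sum_iEh'(\mathbf u^\top\mathbf X_i)\ge\frac{\beta\sqrt n}{16\cosh^23}=:4\lambda\sqrt R.
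$$

Each $Y_i\mathbf u^\top\boldsymbol\xi_i$ has the absolute value of a standard normal, so $T-ET$ is sub-Gaussian with an absolute constant. Hence, for an absolute $c_1>0$,

$$
Q\big(T-\mathbf u^\top\boldsymbol\Gamma<2\lambda\sqrt R\big)\le2e^{-c_1\lambda^2R}. \tag{12}
$$

For large $C$, the signal condition ensures that $\lambda^2\ge4\log(ep/(\gamma R))$. With $l=\lceil\gamma R\rceil$, a union bound gives

$$
Q\big(|\{j:\Gamma_j\le-\lambda\}|\ge l\big)\le(ep/l)^le^{-l\lambda^2/2}\le e^{-\gamma R\lambda^2/4}. \tag{13}
$$

Outside the events in (12) and (13), equation (11) shows that at most $\gamma R$ statistics are at most $-\lambda$. It also shows that at least $(1-\gamma)R$ statistics in $J$ are at least $\lambda$. Since $R\ge2/q$,

$$
\frac{1+\gamma R}{(1-\gamma)R}\le q.
$$

The filter therefore selects every $j$ with $W_j\ge\lambda$, so $\mathcal F$ does not occur.

Both $n$ and $\lambda^2R$ are at least absolute multiples of $CR$. Removing the conditioning gives $Q(\mathcal E\cap\mathcal F)\le3e^{-c_2CR}$, where $c_2>0$ depends only on $\gamma$. By (3), for large $C$,

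$$
P(\mathcal F)\le e^{-n/8}+\frac{R+\log2}{c_2CR-\log3}\le\frac\eta2.
$$

Outside $\mathcal F$, the selected set has at least $R/2$ members and is reported. The power is thus at least $(1-\gamma)(1-\eta/2)\ge1-\eta$. ∎
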